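\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{The possible convergence rates of Gibbs measures\\ with degenerate minimum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the powers $t^\beta$ at which a Gibbs measure with density proportional to $e^{-f/t}$ can concentrate, as $t\to0$, at the unique minimum of a smooth function $f$ of any number of variables. The minimum has finite order and may be degenerate. If some affine normalization has a limit with a density, then $\beta$ is $1/2$, $1/4$, $1/6$ or a rational number not exceeding $1/8$, and all these values occur for polynomials. Thus minima of order at most $8$ have four possible rates, whereas minima of order $10$ produce every rational number in $[1/10,1/8)$. The threshold $1/8$ becomes $1/6$ if singular limits are allowed, and $1/4$ for Wasserstein distances. For limits with a density, we also characterize the possible vectors of scaling exponents in each dimension, and we show that smooth changes of variables produce no others.
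\end{abstract}

\section{Introduction}

Simulated annealing and Langevin algorithms look for the minimum of a function $f:\R^d\to\R$ by sampling a random vector $X_t$ with density proportional to $e^{-f/t}$, for small $t>0$. Suppose that the minimum is attained only at $0$ and that $f(0)=0$. The accuracy of such a method is then limited by the speed at which $X_t$ tends to $0$. This speed is $t^{1/2}$ if $\nabla^2f(0)$ is positive definite \cite{hwang}. In dimension one it is $t^{1/(2k)}$, where $2k$ is the order of the first non-zero derivative.

\medskip

Athreya and Hwang \cite{athreya} treat degenerate minima in higher dimension. In an orthonormal basis $B$, they assume that
\begin{equation}\label{eq:exp}
\forall h\in\R^d,\qquad \frac1t f\big(B\cdot(t^{\alpha_1}h_1,\ldots,t^{\alpha_d}h_d)\big)\underset{t\to0}{\longrightarrow}g(h),
\end{equation}
together with a domination condition. They deduce that $X_t$, rescaled accordingly, has a limit with density proportional to $e^{-g}$. The speed is then $t^\beta$ with $\beta=\min_i\alpha_i$. For a strict polynomial minimum of order $2p$, Bras \cite{bras} gives an algorithm which produces $B$, $g$ and exponents in $\{1/2,1/4,\ldots,1/(2p)\}$, and he obtains the limit law when $g$ is coercive. This is applied to annealing in \cite{braspages}. The algorithm always yields \eqref{eq:exp} up to order $8$. It fails at order $10$ for $x^4+x^2y^4+y^{10}$. The Gibbs measure of this function nevertheless has the ordinary exponents $(1/4,1/8)$, so the example does not tell whether anything happens to the measures themselves between the orders $8$ and $10$.

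Other results give rates under structural hypotheses. Wasserstein bounds are proved in \cite{hasenpflug} and \cite{debortoli} under non-degeneracy conditions, and the Laplace method of \cite{ievlev} takes anisotropic exponents as part of its data. For analytic $f$, the normalizing constant is governed by resolution of singularities \cite{agv} \cite{watanabe} \cite{larsson}, and generically by the Newton polyhedron \cite{varchenko} \cite{vasiliev}, whose facets provide scalings of the form \eqref{eq:exp}. For convex functions of finite type, the exponents are inverses of even integers \cite{schulz}. The possible values of \L ojasiewicz exponents have also been studied \cite{gwozdziewicz} \cite{teissier}, but these describe the farthest points of $\{f\le t\}$, which may carry a vanishing part of the mass.

\medskip

This paper answers a question which, to our knowledge, has not been considered: \emph{which numbers $\beta$ are the convergence rate of some smooth Gibbs measure?} The answer depends on the sense given to the rate.
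\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}
\hline
Sense of the rate & Possible values of $\beta$\\ \hline
Wasserstein distance & $\frac12$ and all the rational numbers in $(0,\frac14]$\\ \hline
Convergence in law & $\frac12,\ \frac14$ and all the rational numbers in $(0,\frac16]$\\ \hline
Convergence to a law with a density & $\frac12,\ \frac14,\ \frac16$ and all the rational numbers in $(0,\frac18]$\\ \hline
\end{tabular}
\end{center}
The last line shows that the order $8$ found in \cite{bras} is also a threshold for the measures, independently of any algorithm and without coercivity. Down to $t^{1/8}$, only the rates of dimension one exist. Beyond it, the only constraint is that $\beta$ be rational.

To obtain this line we first prove a converse to the theorem of Athreya and Hwang: every limit with a density comes from \eqref{eq:exp}, even if the normalization is allowed to move and rotate with $t$. The question then becomes one about the ways of writing $1$ as a sum of the numbers $2\alpha_i$. If all these numbers exceed $1/4$, a rounding argument leaves only four possible values. Once both $1/3$ and $1/4$ are available, sums of three terms can force any rational value. The first two lines require different obstructions and different constructions.

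\medskip

Section \ref{sec:not} fixes the notations and Section \ref{sec:main} states the problem and our results. Limits with a density are studied in Section \ref{sec:density}, and singular limits and moments in Section \ref{sec:singular}. Section \ref{sec:proof} assembles the proof of the main theorem. Section \ref{sec:nonlinear} deals with non-linear changes of variables. Two facts on polynomials are proved in the appendix.

\section{Definitions and notations}\label{sec:not}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\mathcal B_\delta$ for the ball of center $0$ and radius $\delta$. We set $\N=\{0,1,\ldots\}$, $\one=(1,\ldots,1)$, $t^\alpha\ast h=(t^{\alpha_i}h_i)_i$ and $x^m=\prod_ix_i^{m_i}$. For a diagonal matrix $D$, we set $D^m=\prod_iD_{ii}^{m_i}$. The notation $u\asymp v$ means that $C^{-1}v\le u\le Cv$ for a constant $C$. A sequence of polynomials of bounded degree is called bounded, or convergent, if its coefficients are.

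\begin{definition}
$\mathscr P_d$ is the set of Borel functions $f:\R^d\to[0,\infty)$ such that:
\begin{enumerate}
\item $e^{-f}\in L^1(\R^d)$, and $\inf_{|x|\ge\delta}f(x)>0$ for every $\delta>0$.
\item $f(0)=0$, $f$ is $\mathcal C^\infty$ near $0$, and $f(x)\ge c|x|^L$ near $0$ for some $c,L>0$.
\end{enumerate}
\end{definition}

By \L ojasiewicz's inequality, the last bound holds at every isolated zero of a non-negative analytic function. As in \cite{bras}, the \emph{order} of $f$ is the least even integer $2p$ such that the Taylor polynomial of degree $2p$ is positive on a punctured neighbourhood of $0$. For $t\in(0,1]$ we set $Z_t=\int e^{-f/t}$, and $X_t$ is a random vector with law $\pi_t=Z_t^{-1}e^{-f/t}dx$.

We say that a finite set $\Sigma\subset\N^d$ \emph{surrounds} $\one$ if $\one$ is interior to the convex cone generated by $\Sigma$. Such a set spans $\R^d$. By separation, $\Sigma$ surrounds $\one$ if and only if $\gamma=0$ is the only solution of
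\begin{equation}\label{eq:sep}
\langle\one,\gamma\rangle\ge0\qquad\text{and}\qquad \forall m\in\Sigma,\ \ \langle m,\gamma\rangle\le0 .
\end{equation}

\begin{definition}
A vector $w\in(0,\infty)^d$ is balanced if $\Sigma(w):=\{m\in\N^d:\langle m,w\rangle=1\}$ surrounds $\one$.
\end{definition}

The word is borrowed from the balanced collections of game theory \cite{shapley}.

\section{Convergence rates of Gibbs measures}\label{sec:main}

\subsection{Properties of Laplace integrals}

We use resolution of singularities in the following form, see \cite{atiyah} or \cite[Chapter 2]{watanabe}. We only apply it on balls and spheres.

\begin{theorem}[Hironaka]\label{th:res}
Let $F,H\ge0$ be analytic functions, not identically zero, on a connected analytic Riemannian manifold of dimension $n$. Assume that $F^{-1}(0)$ is compact and non-empty. Then some neighbourhood $W$ of $F^{-1}(0)$ is the union of the images of finitely many analytic maps $\psi$, defined on $[0,1]^n$ and injective on $(0,1)^n$, such that
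$$F(\psi(u))\asymp u^{\mathbf a},\qquad H(\psi(u))\asymp u^{\mathbf b},\qquad |\operatorname{Jac}\psi(u)|\asymp u^{\mathbf c-\one}.$$
Here $\mathbf a,\ \mathbf b,\ \mathbf c-\one\in\N^n$ depend on $\psi$, and $\mathbf a\ne0$.
\end{theorem}

A classical consequence \cite[Chapter 7]{agv} \cite{watanabe} is that, for rational $\varrho\ge0$ and as $t\to0$,
\begin{equation}\label{eq:laplace}
\int_WH^\varrho e^{-F/t}\sim Ct^\lambda|\log t|^{\ell-1},\qquad C>0 .
\end{equation}
Here $\lambda\in\Q$ is the least of the ratios $(\mathbf c_j+\varrho\mathbf b_j)/\mathbf a_j$ over all $\psi$ and all $j$ with $\mathbf a_j>0$, and $\ell$ is the largest number of indices attaining it for a single $\psi$.

\begin{proposition}\label{prop:basic}
Let $f\in\mathscr P_d$, and let $r\ge0$ be such that $\E|X_{t_0}|^r<\infty$ for some $t_0$.
\begin{enumerate}
\item For every $K$, $\E\big[|X_t|^r;\ f(X_t)>t\log^2t\big]=O(t^K)$.
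\item There is $\widetilde f\in\mathscr P_d$, polynomial near $0$, such that $\widetilde f/f\to1$ at $0$, $\widetilde Z_t\sim Z_t$, $\widetilde\pi_t-\pi_t\to0$ in total variation, and $\E|\widetilde X_t|^r\sim\E|X_t|^r$.
\item $Z_t\sim Ct^\lambda|\log t|^{\ell-1}$ for some $C,\lambda>0$ and $\ell\ge1$, and $f(X_t)/t$ converges in law to a Gamma distribution.
\end{enumerate}
\end{proposition}

\begin{proof}
Since $f\le C|x|^2$ near $0$, we have $\int|x|^re^{-f/t}\ge ct^{(d+r)/2}$ and $Z_t\ge ct^{d/2}$. If $t\le t_0/2$ and $f>t\log^2t$, then $e^{-f/t}\le e^{-(\log^2t)/2}e^{-f/t_0}$. This gives the first point.

Define $\widetilde f$ by replacing $f$, on a small ball, by its Taylor polynomial of degree $N\ge2L$. On the set $\{\min(f,\widetilde f)\le t\log^2t\}$ we have $|x|^L=O(t\log^2t)$, so $|f-\widetilde f|=o(t)$ uniformly. The complement is negligible in all the integrals by the first point. This gives the second point.

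Finally, \eqref{eq:laplace} applies to $\widetilde f$, and $\E e^{-sf(X_t)/t}=Z_{t/(1+s)}/Z_t\to(1+s)^{-\lambda}$ for $s\ge0$.
\end{proof}

In the study of limit laws, of moments and of \eqref{eq:exp}, we may therefore assume that $f$ is polynomial near $0$.

\subsection{Statement of the problem}

\begin{definition}
Let $f\in\mathscr P_d$, let $\beta>0$ and let $r\ge1$ be an integer. We say that $f$ has:
\begin{enumerate}
\item rate $\beta$ in $L^r$ if $(\E|X_t|^r)^{1/r}\asymp t^\beta$ as $t\to0$;
\item rate $\beta$ in law if $t^{-\beta}X_t$ converges in law to a limit other than $\delta_0$;
\item rate $\beta$ with density if there are $A_t\in GL_d(\R)$ and $b_t\in\R^d$ such that $\log\|A_t\|/\log t\to\beta$ and $A_t^{-1}(X_t-b_t)$ converges in law to an absolutely continuous limit.
\end{enumerate}
\end{definition}

The quantity $(\E|X_t|^r)^{1/r}$ is the Wasserstein distance $\mathcal W_r(\pi_t,\delta_0)$. The third notion covers the conclusions of \cite{athreya} and \cite{bras}. Let $\mathcal R_{L^r}$, $\mathcal R_{\rm law}$ and $\mathcal R_{\rm dens}$ be the sets of rates obtained as $f$ ranges over $\bigcup_{d\ge1}\mathscr P_d$. Our problem is to compute these sets.

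\subsection{Main results: the sets of possible rates}

\begin{theorem}[Possible rates]\label{th:main}
For every integer $r\ge1$,
\begin{align*}
\mathcal R_{L^r}&=\{\tfrac12\}\cup\big(\Q\cap(0,\tfrac14]\big),\\
\mathcal R_{\rm law}&=\{\tfrac12,\tfrac14\}\cup\big(\Q\cap(0,\tfrac16]\big),\\
\mathcal R_{\rm dens}&=\{\tfrac12,\tfrac14,\tfrac16\}\cup\big(\Q\cap(0,\tfrac18]\big).
\end{align*}
Each of these rates is attained by a sum of squares of polynomials.
\end{theorem}

\begin{corollary}\label{cor:order}
The set of rates with density of the functions of order at most $2p$ is
$$\{\tfrac12,\tfrac14,\ldots,\tfrac1{2p}\}\ \text{ if }p\le4,\qquad\qquad \{\tfrac12,\tfrac14,\tfrac16\}\cup\big(\Q\cap[\tfrac1{2p},\tfrac18]\big)\ \text{ if }p\ge5 .$$
\end{corollary}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The gaps come from smoothness, since $|x|^{1/\beta}$ gives the rate $\beta$ for any $\beta>0$.
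\item Non-negative polynomials which are not sums of squares complicate the analysis in \cite{bras}. Theorem \ref{th:main} shows that they bring no additional rate.
\item A given $f$ need not have a rate. For $x^2y^2+x^6+y^6$ we have $Z_t\ge ct^{1/2}|\log t|$, while $\{f\le Mt\}$ meets each dyadic annulus in a set of area $O(t^{1/2})$. Hence there is no rate in law.
\end{enumerate}

The description of $\mathcal R_{\rm dens}$ follows from two more precise results.

\begin{theorem}[Form of the limits with a density]\label{th:converse}
Let $f\in\mathscr P_d$, $t_n\to0$, $A_n\in GL_d(\R)$ and $b_n\in\R^d$. Assume that $Y_n:=A_n^{-1}(X_{t_n}-b_n)$ converges in law to $Y$, and that no non-zero polynomial vanishes almost surely at $Y$. Then there are $B\in\mathcal O_d(\R)$, positive rational numbers $\alpha_1,\ldots,\alpha_d$ and a polynomial $g\ge0$ such that:
\begin{enumerate}
\item \eqref{eq:exp} holds, $e^{-g}\in L^1(\R^d)$, and every monomial $h^m$ of $g$ satisfies $\langle m,\alpha\rangle=1$.
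\item As $t\to0$, $t^{-\alpha}\ast(B^{-1}X_t)$ converges in total variation to the law with density proportional to $e^{-g}$.
\item The law of $Y$ is an affine image of this law, and $\|A_n\|\asymp t_n^{\min_i\alpha_i}$ along a subsequence.
\end{enumerate}
\end{theorem}

When the first two points hold, we say that $f$ \emph{has exponents} $\alpha$. They are unique up to order, because $\#\{i:\alpha_i\ge a\}$ is the dimension of the space of linear forms $\phi$ for which $t^{-a}\phi(X_t)$ is tight. The number $\min_i\alpha_i$ is then both the rate with density and the rate in law.

\begin{theorem}[Possible exponents]\label{th:exponents}
Write $\beta=\min_i\alpha_i$.
\begin{enumerate}
\item Some $f\in\mathscr P_d$ has exponents $\alpha$ if and only if $2\alpha$ is balanced. The least possible order of such an $f$ is the least even integer $2p\ge1/\beta$. It is attained by a sum of squares of monomials.
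\item If $2\alpha$ is balanced and $\beta>1/8$, then $\beta\in\{\frac12,\frac14,\frac16\}$ and every $\alpha_i$ belongs to $\{\frac12,\frac13,\frac14,\frac16\}$.
\item Let $\beta\in\Q\cap(0,1/8]$. A finite set $S$ is contained in the set of exponents of some function with least exponent $\beta$ if and only if $S\subset\big(\Q\cap[\beta,\frac12-\beta]\big)\cup\{\frac12\}$.
\item Let $\beta\in\Q\cap(0,1/8]$ have reduced denominator $q$. The least dimension $d(\beta)$ in which $\beta$ is a rate with density satisfies, for an absolute constant $C$,
$$\frac{\log(q/2)}{\log(1/(2\beta))}\le d(\beta)\le C\log q .$$
\end{enumerate}
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}
\item The functions
$$x^4+x^2y^4+y^{10},\qquad x^6+x^2y^6+y^{10},\qquad x^8+x^2y^4+y^6$$
have exponents $(\frac14,\frac18)$, $(\frac16,\frac19)$ and $(\frac18,\frac3{16})$ respectively. In each case $f(t^\alpha\ast h)/t$ decreases to the sum $g$ of the first two terms, and $e^{-g}\in L^1$ by Proposition \ref{prop:newton}. The last function has order $8$, so the statement of Corollary \ref{cor:order} concerns only the least exponent.
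\item None of these three limits $g$ is coercive. Contrary to a remark in \cite{bras}, coercivity is not necessary for the integrability of $e^{-g}$. A coercive $g$ contains an even power of each variable, which forces every $1/\alpha_i$ to be an even integer.
\item The dimension cannot be bounded in Theorem \ref{th:main}. By the last point of Theorem \ref{th:exponents}, each dimension has finitely many rates with density above any $\varepsilon>0$. The distance from $1/8$ to the next smaller one lies between two decreasing exponentials of $d$.
\end{enumerate}

\section{Limits with a density}\label{sec:density}

\subsection{Proof of Theorem \ref{th:converse}}

The main point is to replace the moving center and axes of the normalization by their limits. Freezing the orthogonal factor of a singular value decomposition is a device known from proofs of the Hilbert--Mumford criterion, see \cite{birkes}. Here tightness shows that the frozen normalization is equivalent to the original one.

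\begin{proof}
We may assume that $f$ equals a polynomial $P$ near $0$. We pass to subsequences without changing notation.

\medskip

\textbf{Step 1: the limit has a density.} Since $b_n+A_nY_n=X_{t_n}\to0$ in probability, Proposition \ref{prop:tight} gives $b_n\to0$ and $A_n\to0$. Let $P_n(y)=P(b_n+A_ny)/t_n$. By Proposition \ref{prop:basic}, $P_n(Y_n)$ is tight. So $(P_n)$ is bounded by Proposition \ref{prop:tight}, and we may assume that $P_n\to G$.

On any fixed ball and for large $n$, the density of $Y_n$ is $\kappa_ne^{-P_n}$, where $\kappa_n=|\det A_n|/Z_{t_n}$. Testing against a continuous compactly supported $\chi\ge0$ with $\E\chi(Y)>0$ shows that $\kappa_n\to\kappa\in(0,\infty)$. Hence $Y$ has density $\kappa e^{-G}$, and
\begin{equation}\label{eq:Zn}
Z_{t_n}\sim|\det A_n|\int e^{-G}.
\end{equation}

\textbf{Step 2: fixed axes.} Write $A_n=B_nD_nO_n$, with $B_n$ and $O_n$ orthogonal and $D_n$ positive diagonal. We may assume that $B_n\to B$. Expand
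$$P(b_n+B_nx)=\sum_mc_{m,n}x^m,\qquad P(Bx)=\sum_mc_mx^m,$$
so that $c_{m,n}\to c_m$. The numbers $c_{m,n}D_n^m/t_n$ are the coefficients of $P_n\circ O_n^{-1}$ and are bounded. Therefore
\begin{equation}\label{eq:freeze}
c_m\ne0\ \Longrightarrow\ D_n^m=O(t_n).
\end{equation}
Thus the polynomials $\widetilde P_n(y):=P(BD_ny)/t_n$ are bounded, and we may assume that $\widetilde P_n\to\widetilde G\ge0$.

Let $T_ny=A_n^{-1}(BD_ny-b_n)$. This affine map preserves volume, and $\widetilde P_n=P_n\circ T_n$. For $y\in\mathcal B_1$ and large $n$, the density of $Y_n$ at $T_ny$ is $\kappa_ne^{-\widetilde P_n(y)}$, which is bounded below. If $U$ is uniform on $\mathcal B_1$, it follows that
$$\P(|T_nU|>R)\le C\,\P(|Y_n|>R)\qquad\text{for all }R.$$
So $T_nU$ is tight, and $(T_n)$ is bounded by Proposition \ref{prop:tight}. We may assume that $T_n\to T$, where $T$ preserves volume. Then $\widetilde G=G\circ T$ and $\int e^{-\widetilde G}=\int e^{-G}<\infty$.

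\medskip

\textbf{Step 3: powers of $t$.} By Proposition \ref{prop:newton}, $\widetilde G$ has $d$ monomials $y^m$ whose multi-indices are linearly independent. For these, $D_n^m/t_n$ has a positive limit. Let $\alpha\in\Q^d$ solve the $d$ corresponding equations $\langle m,\alpha\rangle=1$. Taking logarithms, we obtain
$$D_n=\operatorname{Diag}(t_n^{\alpha_1},\ldots,t_n^{\alpha_d})\,\Delta_n,$$
where $\Delta_n$ converges to an invertible diagonal matrix $\Delta$. As $D_n\to0$, every $\alpha_i$ is positive. By \eqref{eq:freeze}, $\langle m,\alpha\rangle\ge1$ whenever $c_m\neq0$. Hence \eqref{eq:exp} holds with
$$g(h)=\sum_{\langle m,\alpha\rangle=1}c_mh^m,\qquad\text{and}\qquad\widetilde G=g\circ\Delta .$$
This proves the first and third points.

Now \eqref{eq:Zn} reads $Z_{t_n}\sim t_n^{\langle\one,\alpha\rangle}\int e^{-g}$. This identifies the three constants in the last point of Proposition \ref{prop:basic}, so $Z_t\sim t^{\langle\one,\alpha\rangle}\int e^{-g}$ as $t\to0$ without restriction. The density of $t^{-\alpha}\ast(B^{-1}X_t)$ thus converges pointwise to $e^{-g}/\int e^{-g}$, and Scheff\'e's lemma gives the second point.
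\end{proof}

\subsection{Proof of Theorem \ref{th:exponents}: balanced vectors}

\begin{proof}[Proof of point 1]
Assume that $f$ has exponents $\alpha$. If $h^{2m}$ occurs in $g$, then $m\in\Sigma(2\alpha)$. So $2\alpha$ is balanced by Proposition \ref{prop:newton}. If $\alpha_i=\beta$ and $e_i$ is the corresponding basis vector, then \eqref{eq:exp} gives $f(sBe_i)=O(s^{1/\beta})$ as $s\downarrow0$. Every Taylor polynomial of degree less than $1/\beta$ therefore vanishes on the line $\R Be_i$, and the order of $f$ is at least $1/\beta$.

Conversely, let $2\alpha$ be balanced and let $2p$ be the least even integer not less than $1/\beta$. Set
$$g_0(x)=\sum_{m\in\Sigma(2\alpha)}x^{2m},\qquad f(x)=g_0(x)+\sum_{i=1}^dx_i^{2p}.$$
As $\deg g_0\le1/\beta$, the function $f\in\mathscr P_d$ has degree $2p$, hence order at most $2p$. Moreover $f(t^\alpha\ast h)/t$ converges as $t\to0$ and is at least $g_0(h)$. Since $e^{-g_0}\in L^1$ by Proposition \ref{prop:newton}, dominated convergence shows that $f$ has exponents $\alpha$.
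\end{proof}

In the rest of this section we write $w=2\alpha$. An element of $\Sigma(w)$ is a way of writing $1$ as a sum of entries of $w$, with repetitions allowed. If $w$ is balanced, then $\Sigma(w)$ spans $\R^d$. So $w$ is the only solution of the equations $\langle m,w\rangle=1$, $m\in\Sigma(w)$, and every index occurs in one of them. In particular
\begin{equation}\label{eq:range}
w\in\Q^d,\qquad\text{and for every } i,\quad w_i=1\ \text{ or }\ w_i\le1-2\beta .
\end{equation}

\subsection{Proof of Theorem \ref{th:exponents} for $\beta>1/8$}

\begin{proof}[Proof of point 2]
All the entries of $w$ lie in $(1/4,1]$. Round them as follows:
$$w_i'=\tfrac13\ \text{ if }w_i<\tfrac12,\qquad w_i'=\tfrac12\ \text{ if }w_i=\tfrac12,\qquad w_i'=\tfrac23\ \text{ if }\tfrac12<w_i<1,\qquad w_i'=1\ \text{ if }w_i=1 .$$
A sum of entries equal to $1$ has at most three terms. If it has three, they are all less than $1/2$. If it has two, they both equal $1/2$ or lie on opposite sides of $1/2$. If it has one, this term is $1$. In each case the rounded sum is again $1$.

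Thus $\langle m,w'\rangle=1$ for all $m\in\Sigma(w)$, and $w=w'$ by uniqueness. Finally, \eqref{eq:range} excludes $2\beta=2/3$.
\end{proof}

\subsection{Proof of Theorem \ref{th:exponents} for $\beta\le1/8$}

\begin{proof}[Proof of point 3]
The condition on $S$ is necessary by \eqref{eq:range}. Assume that it holds, and let $v_0=2\beta\le1/4$. Let $\Lambda$ consist of $1/4$, $1/3$ and the numbers $\min(2s,1-2s)$ for $s\in S\setminus\{1/2\}$. Then $\Lambda\subset[v_0,1/2]$. Choose a multiple $Q$ of $24$ which is a common denominator of $v_0$ and of the elements of $\Lambda$, and set
$$v_j=v_0+j/Q,\qquad v_j^*=1-v_0-v_j .$$
Let $I\subset\N$ be the smallest set which contains $\{j:v_j\in\Lambda\}$ and is stable under $j\mapsto\lfloor j/2\rfloor$ and $j\mapsto\lceil j/2\rceil$. The index of $1/3$ is at least $2$, so $I$ contains $0$, $1$ and $2$. After $i$ halvings, $j$ becomes $\lfloor j/2^i\rfloor$ or $\lceil j/2^i\rceil$. Therefore
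\begin{equation}\label{eq:I}
\#I\le2\,\#\Lambda\,(\log_2Q+2).
\end{equation}
Let $w$ be the concatenation of the following blocks:
\begin{itemize}
\item $(\frac13,\frac13,\frac13)$ and $(\frac14,\frac14,\frac14,\frac14)$;
\item $(v_0,v_j,v_j^*)$ and $(v_{\lfloor j/2\rfloor},v_{\lceil j/2\rceil},v_j^*)$, for each $j\in I$ with $j\ge2$;
\item $(2s,1-2s)$ for each $s\in S\setminus\{1/2\}$, and $(1)$ if $1/2\in S$.
\end{itemize}
Each block has sum $1$. For $j\in I$ we have $v_j\le1/2$, so $v_j^*\ge1/4$. Hence the least entry of $w$ is $v_0$. By point 1, it remains to prove that $w$ is balanced.

Let $\gamma$ satisfy \eqref{eq:sep} for $\Sigma(w)$. The indicator vectors of the blocks belong to $\Sigma(w)$ and add up to $\one$. So $\gamma$ has sum zero on each block. Suppose that $w_i=w_{i'}$, and let $m$ be the indicator of the block containing $i$. Then $m-e_i+e_{i'}\in\Sigma(w)$, which gives $\gamma_{i'}\le\gamma_i$. By symmetry $\gamma_i=\gamma_{i'}$, so we may write $\gamma_i=\Gamma(w_i)$.

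Comparing the two blocks attached to $j$, we get
$$\Gamma(v_0)+\Gamma(v_j)=\Gamma(v_{\lfloor j/2\rfloor})+\Gamma(v_{\lceil j/2\rceil}).$$
By induction, $\Gamma(v_j)=\Gamma(v_0)+j(\Gamma(v_1)-\Gamma(v_0))$ for all $j\in I$. The first two blocks give $\Gamma(1/3)=\Gamma(1/4)=0$. This affine function of $j$ thus has two zeros, so it vanishes. Each block now has at most one entry at which $\Gamma$ is not known to vanish. Since the block sums are zero, $\gamma=0$.
\end{proof}

\begin{proof}[Proof of point 4]
Take $S=\emptyset$ and $Q=24q$ above. The dimension is at most $7+6\,\#I$, and \eqref{eq:I} gives the upper bound.

Conversely, if $\beta$ is a rate with density in dimension $d$, then Theorem \ref{th:converse} and point 1 give a balanced $w$ with least entry $2\beta$. Let $M$ be an invertible matrix whose rows belong to $\Sigma(w)$. Each row has sum at most $1/(2\beta)$, so $|\det M|\le(2\beta)^{-d}$ by Hadamard's inequality. Since $Mw=\one$, Cramer's rule shows that $2\beta\det M$ is an integer. Hence $q\le2(2\beta)^{-d}$.
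\end{proof}

\section{Singular limits and moments}\label{sec:singular}

\subsection{The forbidden rates}

\begin{proposition}\label{prop:gap}
Let $f\in\mathscr P_d$ and assume that $\nabla^2f(0)$ is singular.
\begin{enumerate}
\item If $\beta>1/4$, then $t^{-\beta}|X_t|\to\infty$ in probability.
\item If $1/6<\beta<1/4$ and $t^{-\beta}X_t$ is tight as $t\to0$, then $t^{-\beta}X_t\to0$ in probability.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $k\ge1$ be the corank of the Hessian. By the splitting lemma \cite{gromoll}, there is a smooth local diffeomorphism $\Phi$ fixing $0$ such that
$$f(\Phi(u,v))=|u|^2+\varphi(v),\qquad (u,v)\in\R^{d-k}\times\R^k,\qquad\nabla^2\varphi(0)=0 .$$
The Jacobian of $\Phi$ is continuous and non-zero. Up to $o(1)$ in total variation, $\Phi^{-1}(X_t)$ is therefore a pair $(U_t,V_t)$ of independent vectors, with densities proportional to $e^{-|u|^2/t}$ and $e^{-\varphi(v)/t}$ on balls of small radius $\delta$. As $|\Phi(u,v)|\asymp|u|+|v|$ and $t^{-1/2}U_t$ is tight, it suffices to prove both statements for $V_t$.

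Since $\varphi\ge0$, its cubic term vanishes. So $|\varphi-\varphi_4-\varphi_5|\le K|v|^6$ on $\mathcal B_\delta$, where $\varphi_j$ is a form of degree $j$ and $\varphi_4\ge0$. In particular $z_t:=\int_{\mathcal B_\delta}e^{-\varphi/t}\ge ct^{k/4}$. Hence $\P(|V_t|\le Mt^\beta)=O(t^{k(\beta-1/4)})$, which proves the first point.

For $|\theta|=1$ and $|s|<\delta$, we have $\varphi_4(\theta)+s\varphi_5(\theta)+Ks^2\ge0$. After enlarging $K$ so that $K\delta\ge\max_{|\theta|=1}|\varphi_5(\theta)|$, this holds for all real $s$. The discriminant gives $\varphi_5^2\le4K|v|^6\varphi_4$, so $|\varphi_5|\le\frac12\varphi_4+2K|v|^6$ and
\begin{equation}\label{eq:quartic}
\tfrac12\varphi_4(v)-3K|v|^6\le\varphi(v)\le\tfrac32\varphi_4(v)+3K|v|^6 .
\end{equation}

Let $1/6<\beta<1/4$. If $\varphi_4$ is positive on the sphere, then $\varphi\asymp|v|^4$ near $0$, so $t^{-1/4}V_t$ is tight and we are done. Otherwise, as $s\to0$,
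$$\Psi(s):=\int_{|\theta|=1}e^{-\varphi_4(\theta)/s}d\theta\asymp s^\mu|\log s|^{\ell-1}$$
for some $\mu\ge0$ and $\ell\ge1$. This is clear if $\varphi_4\equiv0$, and follows from \eqref{eq:laplace} in the remaining case, where $k\ge2$. For small $t$ and $\rho\le t^{1/6}$, \eqref{eq:quartic} gives
$$c\rho^k\,\Psi\Big(\frac t{24\rho^4}\Big)\le\int_{\rho\le|v|<2\rho}e^{-\varphi/t}\le C\rho^k\,\Psi\Big(\frac{2t}{\rho^4}\Big).$$
Take $\rho=2^jt^\beta$ with $j\in\mathbb Z$, and let $\kappa(t)=z_t^{-1}t^{k\beta+\mu(1-4\beta)}|\log t|^{\ell-1}$. For each fixed $j$ and all small enough $t$,
$$\P\big(2^j\le t^{-\beta}|V_t|<2^{j+1}\big)\asymp\kappa(t)\,2^{j(k-4\mu)},$$
with constants independent of $j$. These probabilities have sum at most $1$, whereas $\sum_{j\in\mathbb Z}2^{j(k-4\mu)}=\infty$. So $\kappa(t)\to0$, and each of the probabilities tends to $0$. Together with tightness, this gives $t^{-\beta}V_t\to0$ in probability.
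\end{proof}

\begin{proposition}\label{prop:rational}
Every rate in $L^r$ and every rate in law is rational.
\end{proposition}

\begin{proof}
We may assume that $f$ is polynomial near $0$. We apply Theorem \ref{th:res} with $F=f$ and $H=|x|^2$. For a rate in $L^r$, the number $r\beta$ is the difference of the rational exponents in \eqref{eq:laplace} for $\varrho=r/2$ and $\varrho=0$.

Suppose that an irrational $\beta$ is a rate in law. Write $T=|\log t|$ and $Z_t\asymp t^\lambda T^{\ell-1}$. By Proposition \ref{prop:basic}, for $M$ large the set
$$E_t=\big\{x:\ f(x)/t\in[1/M,M],\ \ |x|/t^\beta\in[1/M,M]\big\}$$
satisfies $\liminf\pi_t(E_t)>0$. So its volume is at least $ct^\lambda T^{\ell-1}$.

Fix one of the maps $\psi$ and set $u_j=e^{-\xi_j}$. The part of $E_t$ in the image of $\psi$ has volume at most
$$Ct^\lambda\int_{\mathcal D_T}e^{-\langle\mathbf c-\lambda\mathbf a,\xi\rangle}d\xi,\qquad \mathcal D_T=\big\{\xi\in[0,\infty)^d:\ |\langle\mathbf a,\xi\rangle-T|\le C,\ \ |\langle\mathbf b-2\beta\mathbf a,\xi\rangle|\le C\big\}.$$
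We reach a contradiction by showing that the integral is $o(T^{\ell-1})$. The entries of $\mathbf c-\lambda\mathbf a$ are non-negative. Let $J$ be the set of indices where they vanish, so that $\#J\le\ell$ and $\mathbf a_j>0$ on $J$. If $J=\emptyset$, the integral tends to $0$ by dominated convergence.

If $J\ne\emptyset$, fix $(\xi_j)_{j\notin J}$. The corresponding section of $\mathcal D_T$ has volume $O(T^{\#J-1})$, uniformly in these variables. Write its points as $\rho\theta$, with $\theta$ in the simplex $\{\theta\in[0,\infty)^J:\sum_J\mathbf a_j\theta_j=1\}$. Then $\rho=T+O(1)$ and $\sum_J(\mathbf b_j-2\beta\mathbf a_j)\theta_j=O(1/T)$. As $\beta$ is irrational, this linear form vanishes at no vertex of the simplex. So the section has volume $o(T^{\#J-1})$. Dominated convergence in $(\xi_j)_{j\notin J}$ concludes the proof.
\end{proof}

\subsection{Rates in law between $1/8$ and $1/6$}

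Let $\beta\in(1/8,1/6)$ be rational and write $1/(2\beta)=3+k/q$, with $1\le k<q$. Fix $\beta'\in(\beta,1/6)$ and an integer $n\ge q+1$ such that $(\beta'-\beta)n>q/2$. For $\zeta=(x,y,z)\in\R\times\R^{q-1}\times\R^n$, set $y_q:=x^2$ and
$$\xi_j=xy_{j+1}-y_1y_j\quad(1\le j\le q-1),\qquad\eta=|z|^2-x^2,$$
\begin{equation}\label{eq:flaw}
f(\zeta)=|\xi|^2+\eta^2+x^4y_k^2+|\zeta|^8 .
\end{equation}
Chains of binomials are a standard source of examples for \L ojasiewicz inequalities, see \cite{kollar}. Here the first term creates a valley along the curve $x=u^q$, $y_j=u^{q+j}$, on which the third term equals $|x|^{1/\beta}$. The sphere $|z|=|x|$ then contributes a weight $|x|^{n-2}$, which pushes the mass to the far end of this valley.

\begin{proposition}\label{prop:law}
For the function \eqref{eq:flaw}, $t^{-\beta}X_t$ converges in law to $(U^q,0,|U|^q\Theta)$. Here $U$ has density proportional to $|u|^{q(n-q-1)}\exp(-u^{6q+2k})$ on $\R$, and $\Theta$ is independent of $U$ and uniform on the unit sphere of $\R^n$.
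\end{proposition}

\begin{proof}
Let $\varepsilon=t^{1/2}|\log t|$. By Proposition \ref{prop:basic}, we may restrict $\pi_t$ to $\{f\le\varepsilon^2\}$. There, $|\xi|\le\varepsilon$, $|\eta|\le\varepsilon$ and $|\zeta|\le\varepsilon^{1/4}$. On the part where $|x|\le t^{\beta'}$ we have $|z|^2\le2t^{2\beta'}$ for small $t$, so this part has volume $O(t^{\beta'n})$. Let
$$\Omega_t=\{f\le\varepsilon^2,\ |x|>t^{\beta'}\}.$$
Since $\beta'<1/6$, we have $\varepsilon=o(|x|^3)$ uniformly on $\Omega_t$.

\medskip

\textbf{Step 1: new coordinates on $\Omega_t$.} The estimates of this step are uniform on $\Omega_t$. Let $u=y_1/x$. The relation $y_{j+1}=uy_j+\xi_j/x$ gives
\begin{equation}\label{eq:y}
y_j=xu^j+\frac1x\sum_{i=1}^{j-1}\xi_iu^{j-1-i},\qquad1\le j\le q .
\end{equation}
For $j=q$ this reads
\begin{equation}\label{eq:x}
x^3-x^2u^q=\sum_{i=1}^{q-1}\xi_iu^{q-1-i}.
\end{equation}
If $|u|\ge1$, then \eqref{eq:x} implies $|u|^q(1-q\varepsilon/x^2)\le|x|$, which is impossible for small $t$. So $|u|<1$, and we obtain
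\begin{equation}\label{eq:valley}
x=u^q(1+o(1)),\qquad x^2y_k=x^3u^k+O(\varepsilon|x|)=u^{3q+k}(1+o(1))+o(t^{1/2}).
\end{equation}

The map $(x,y)\mapsto(x,u,\xi_1,\ldots,\xi_{q-2})$ is triangular and injective for $x\ne0$, and
$$dx\,dy=|x|^{3-q}\,dx\,du\,d\xi_1\cdots d\xi_{q-2}.$$
In these variables, \eqref{eq:x} gives $\partial\xi_{q-1}/\partial x=x^2(3-2u^q/x)$. This is positive on the interval $3/4<x/u^q<2$, and equals $x^2(1+o(1))$ on $\Omega_t$. So we may replace $x$ by $\xi_{q-1}$. With $\theta=z/|z|$, we also have $dz=\frac12(x^2+\eta)^{n/2-1}d\eta\,d\theta$. Thus $\zeta\mapsto(u,\xi,\eta,\theta)$ is injective on $\Omega_t$, and
\begin{equation}\label{eq:jac}
d\zeta=\tfrac12(1+o(1))\,|u|^{q(n-q-1)}\,du\,d\xi\,d\eta\,d\theta .
\end{equation}

\textbf{Step 2: rescaling.} Set $u=t^{\beta/q}\bar u$, $\xi=t^{1/2}\bar\xi$ and $\eta=t^{1/2}\bar\eta$, and note that $(3q+k)\beta/q=1/2$. By \eqref{eq:valley}, on $\Omega_t$ and for small $t$,
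\begin{equation}\label{eq:dom}
f/t\ge|\bar\xi|^2+\bar\eta^2+\tfrac18\bar u^{6q+2k}-1 .
\end{equation}
Fix $(\bar u,\bar\xi,\bar\eta,\theta)$ with $\bar u\ne0$. The right side of \eqref{eq:x} is $O(t^{1/2})=o(|u|^{3q})$. By the intermediate value theorem, \eqref{eq:x} has a solution $x=u^q(1+o(1))$. Define $y$ by \eqref{eq:y}, and let $z=(x^2+\eta)^{1/2}\theta$. Since $1/8<\beta<1/4$, the resulting point satisfies
$$t^{-\beta}\zeta\to(\bar u^q,0,|\bar u|^q\theta),\qquad f(\zeta)/t\to|\bar\xi|^2+\bar\eta^2+\bar u^{6q+2k}.$$
In particular it belongs to $\Omega_t$ for small $t$.

By \eqref{eq:jac}, \eqref{eq:dom} and dominated convergence, there is $C>0$ such that for every bounded continuous $\chi$,
$$t^{-\sigma}\int_{\Omega_t}\chi(t^{-\beta}\zeta)\,e^{-f(\zeta)/t}d\zeta\longrightarrow C\,\E\chi(U^q,0,|U|^q\Theta),\qquad\sigma=\beta(n-q-1)+\frac\beta q+\frac q2 .$$
Finally $\sigma<\beta n+q/2<\beta'n$, so the part where $|x|\le t^{\beta'}$ is negligible.
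\end{proof}

\subsection{Rates in $L^r$ below $1/4$}

We build a quartic form whose Gibbs measure has a prescribed polynomial tail, and then truncate this tail.

\begin{proposition}\label{prop:moment}
Let $\tau\in(0,r)$ be rational and let $N\ge6$ be even. There is a sum of squares of quadratic forms $\varphi$ such that $f=\varphi+|\cdot|^N$ has, in $L^r$, the rate
$$\frac\tau r\cdot\frac14+\Big(1-\frac\tau r\Big)\frac1N .$$
\end{proposition}

\begin{proof}
Write $\tau=2a/q$ with integers $a\ge1$ and $q\ge3$. For $x\in\R$ and $y\in\R^{q-1}$, set $y_0=x$, $y_q=0$ and
$$H(x,y)=\sum_{j=1}^{q-1}(xy_{j+1}-y_1y_j)^2+\sum_{j=1}^{q-1}(y_{j-1}y_{j+1}-y_j^2)^2 .$$
If $H=0$, the second sum gives successively $y_{q-1}=0,\ldots,y_1=0$. So $H$ vanishes exactly when $y=0$.

For $x=1$ and $y$ near $0$, take as coordinates $u=y_1$ and $\xi_j=y_{j+1}-uy_j$, $1\le j\le q-2$. Then $y_j=u^j+O(|\xi|)$ for $j\le q-1$. The first sum equals $|\xi|^2+(u^q+O(|\xi|))^2$, and the second is $O(|\xi|^2+u^{4q-4})$. Hence
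\begin{equation}\label{eq:H}
H(1,y)\asymp|\xi|^2+u^{2q}.
\end{equation}

Let $n=a(q-3)+1$ and $d=1+a(q-1)+n$. For $\zeta=(x,y^{(1)},\ldots,y^{(a)},z)\in\R^d$ with $z\in\R^n$, define
$$\varphi(\zeta)=\sum_{i=1}^aH(x,y^{(i)})+(|z|^2-x^2)^2 .$$
On the unit sphere, $\varphi$ vanishes only where all the $y^{(i)}$ are zero and $|z|=|x|=1/\sqrt2$. Near this set we project radially on the hyperplanes $x=\pm1$. Since $\varphi$ is even, \eqref{eq:H} gives, for all $s>0$,
$$\Psi(s):=\int_{|\theta|=1}e^{-\varphi(\theta)/s}d\theta\asymp\min(1,s)^\mu,\qquad \mu=a\Big(\frac{q-2}2+\frac1{2q}\Big)+\frac12=\frac{d+\tau}4 .$$
In polar coordinates, for $b\ge0$,
$$\int|\zeta|^be^{-f/t}d\zeta\asymp\int_0^{t^{1/4}}\rho^{d+b-1}d\rho+t^{(d+\tau)/4}\int_{t^{1/4}}^\infty\rho^{b-\tau-1}e^{-\rho^N/t}d\rho .$$
For $b=0$ this is of order $t^{d/4}$. For $b=r>\tau$ it is of order $t^{(d+\tau)/4+(r-\tau)/N}$. Thus $\E|X_t|^r\asymp t^{\tau/4+(r-\tau)/N}$.
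\end{proof}

\section{Proofs of Theorem \ref{th:main} and Corollary \ref{cor:order}}\label{sec:proof}

\begin{proof}
The functions $x^2$, $x^4$ and $x^6$ have the rates $1/2$, $1/4$ and $1/6$ in all three senses.

\textbf{Rates with density.} By Theorem \ref{th:converse}, $\beta$ is a rate with density of $f$ if and only if $f$ has exponents with minimum $\beta$. The first three points of Theorem \ref{th:exponents} then give $\mathcal R_{\rm dens}$ and Corollary \ref{cor:order}.

\textbf{Rates in law.} If $\nabla^2f(0)$ is definite, Laplace's method shows that the only possible rate, in law or in $L^r$, is $1/2$. Otherwise, Proposition \ref{prop:gap} excludes rates in law in $(1/6,1/4)\cup(1/4,\infty)$. All rates in law are rational by Proposition \ref{prop:rational}. Conversely, $\mathcal R_{\rm dens}\subset\mathcal R_{\rm law}$, and Proposition \ref{prop:law} provides the rational numbers in $(1/8,1/6)$.

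\textbf{Rates in $L^r$.} If $\beta$ is a rate in $L^r$, then $t^{-\beta}X_t$ is tight. When the Hessian is singular, Proposition \ref{prop:gap} therefore gives $\beta\le1/4$, and $\beta$ is rational by Proposition \ref{prop:rational}. Conversely, Proposition \ref{prop:moment} provides every rational number in $(1/N,1/4)$, for every even $N\ge6$.

All the functions used to attain these rates are sums of squares of polynomials.
\end{proof}

\section{Non-linear changes of variables}\label{sec:nonlinear}

A change of variables can turn a singular limit into one with a density. For instance, the function $(x-y^2)^2+x^6$ studied in \cite{bras} has exponents $(1/2,1/12)$ in the coordinates $(x-y^2,y)$. Smooth changes of variables nevertheless give no new exponents, even when they depend on the temperature.

\begin{proposition}
Let $f\in\mathscr P_d$, $t_n\to0$ and $A_n\in GL_d(\R)$. Let $\Phi_n$ and $\Phi$ be smooth embeddings of $\overline{\mathcal B}_\delta$ in $\R^d$, such that $\Phi(0)=0$ and $\Phi_n\to\Phi$ with all derivatives. Assume that $Y_n=A_n^{-1}\Phi_n^{-1}(X_{t_n})$, which is defined with probability tending to $1$, converges in law to an absolutely continuous limit. Then, along a subsequence, the singular values of $A_n$ are of order $t_n^{\alpha_1},\ldots,t_n^{\alpha_d}$, where $2\alpha$ is balanced. In particular $\min_i\alpha_i\in\mathcal R_{\rm dens}$.
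\end{proposition}

\begin{proof}
Write $A_n=B_nD_nO_n$ as before, with $B_n$ and $O_n$ convergent along a subsequence. Absorbing $B_n$ in $\Phi_n$ and $O_n$ in $Y_n$, we may assume that $A_n=D_n$. By Proposition \ref{prop:basic}, $t_n^{-1/(2L)}X_{t_n}\to0$ in probability. The maps $\Phi_n$ are uniformly bi-Lipschitz near $0$, so the same holds for $t_n^{-1/(2L)}(D_nY_n-\Phi_n^{-1}(0))$. Proposition \ref{prop:tight} gives $D_n=o(t_n^{1/(2L)})$.

Let $R_n\to R$ be the Taylor polynomials at $0$, of degree $N\ge2L$, of $f\circ\Phi_n$ and $f\circ\Phi$. Locally uniformly in $y$,
$$f(\Phi_n(D_ny))=R_n(D_ny)+o(t_n),\qquad f(\Phi(D_ny))=R(D_ny)+o(t_n),$$
and the Jacobians of $\Phi_n$ and $\Phi$ at $D_ny$ tend to a non-zero constant.

We now follow the proof of Theorem \ref{th:converse}. Step 1 shows that $R_n(D_n\cdot)/t_n$ is bounded and that $Z_{t_n}\asymp\det D_n$ along a subsequence. The argument for \eqref{eq:freeze} shows that $R(D_n\cdot)/t_n$ is bounded, so we may assume that it converges to a polynomial $\widetilde G\ge0$. The substitution $x=\Phi(D_ny)$ and Fatou's lemma give
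$$\int e^{-\widetilde G}\le C\liminf_n\frac{Z_{t_n}}{\det D_n}<\infty .$$
As in Step 3, $(D_n)_{ii}\asymp t_n^{\alpha_i}$ with $\alpha_i>0$, and every monomial $y^m$ of $\widetilde G$ satisfies $\langle m,\alpha\rangle=1$. By Proposition \ref{prop:newton}, $2\alpha$ is balanced.
\end{proof}

\noindent\textbf{Remark:} The functions \eqref{eq:flaw} admit no normalization of this kind. Indeed, the distance between two independent copies of $X_{t_n}$ would be of exact order $t_n^{\min_i\alpha_i}$ in probability. By Proposition \ref{prop:law} it is of exact order $t_n^\beta$, with $\beta\notin\mathcal R_{\rm dens}$.

\appendix

\section{Properties of polynomials}

\begin{proposition}\label{prop:tight}
Let $Y_n\to Y$ in law, and assume that no non-zero polynomial vanishes almost surely at $Y$. Let $Q_n$ be polynomials of bounded degree. If $Q_n(Y_n)$ is tight, then $(Q_n)$ is bounded. If $Q_n(Y_n)\to0$ in probability, then $Q_n\to0$.
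\end{proposition}

\begin{proof}
Let $\nu_n$ be the largest modulus of a coefficient of $Q_n$. If either statement fails, then $Q_n(Y_n)/\nu_n\to0$ in probability along a subsequence. Along a further subsequence, $Q_n/\nu_n\to Q\ne0$. Then $Q(Y)=0$ almost surely, a contradiction.
\end{proof}

The next statement is essentially known. The parity of the vertices is in \cite{reznick}, and the finiteness of the volume for polynomials with non-negative coefficients is characterized in \cite{rothaus}.

\begin{proposition}\label{prop:newton}
\begin{enumerate}
\item If $G\ge0$ is a polynomial and $e^{-G}\in L^1(\R^d)$, then $\{m:x^{2m}\text{ occurs in }G\}$ surrounds $\one$.
\item If $\Sigma$ surrounds $\one$ and $G=\sum_{m\in\Sigma}x^{2m}$, then $e^{-G}\in L^1(\R^d)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $v$ be a vertex of the convex hull of the multi-indices of $G$, and let $\langle\cdot,\omega\rangle$ attain its maximum on this hull only at $v$. As $s\to\infty$, $s^{-\langle v,\omega\rangle}G(s^\omega\ast x)$ tends to a non-zero multiple of $x^v$. This limit is non-negative, so the entries of $v$ are even.

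If the first point fails, there is thus $\gamma\ne0$ such that $\langle\one,\gamma\rangle\ge0$ and $\langle m,\gamma\rangle\le0$ for every monomial $x^m$ of $G$. Then $G$ is bounded on the union of the boxes $s^\gamma\ast[1,2]^d$, $s\ge1$. These boxes have volume at least $1$, and infinitely many of them are pairwise disjoint. This contradicts the integrability of $e^{-G}$.

For the second point, write $\one=\sum_{m\in\Sigma}\theta_mm$ with all $\theta_m>0$. Setting $|x_i|=e^{s_i}$, we get
$$\int e^{-G}=2^d\int_{\R^d}\prod_{m\in\Sigma}\exp\Big(\theta_m\langle m,s\rangle-e^{2\langle m,s\rangle}\Big)\,ds .$$
Each factor is a bounded integrable function of $\langle m,s\rangle$, and $\Sigma$ contains a basis of $\R^d$. So the integral is finite.
\end{proof}

\end{document}
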